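# Exponential Lower Bounds for FST Concatenation with Subtours on Congested Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectilinear Steiner minimal tree joins $n$ points of the plane (the *terminals*) by axis-parallel segments of least total length. Warme's algorithm computes one as a minimum spanning tree in a hypergraph of full Steiner trees (FSTs). It solves an LP relaxation in rounds, and each round seeks subtour constraints only among the *congested* terminals, those of degree greater than 1 in the current LP solution.

We show that this restriction can force exponentially many rounds before branching begins. Our bounds allow any choice of LP optima and any number of subtour constraints per round, provided they lie on congested terminals.

We construct planar point sets, with coordinates of $O(n)$ bits, that need $2^{(n-17)/7}$ rounds. This holds for every FST generator that retains all full sets of optimal trees, and for every valid incompatibility relation. Yet a single subtour constraint would raise the initial LP bound to the optimal length.

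For hypergraphs with $O(n^2)$ edges we obtain $2^{n-6}$ rounds. This is optimal up to a constant factor when no constraints are deleted. In contrast, $n-2$ rounds always reach the LP bound if all violated subtour constraints are added and kept. We also give exponential bounds for ordinary graphs, and for hypergraphs with integer costs at most 8.

## 1 Introduction

Let $V$ be a set of $n$ points in the plane, called *terminals*. A *rectilinear Steiner minimal tree* (RSMT) is a connected union of axis-parallel segments that contains $V$ and is as short as possible. Computing one is NP-hard [5].

Warme [12] solved instances with 1000 terminals by applying branch-and-cut to a hypergraph spanning tree problem. The LP relaxation is very tight on these instances, but solving it can take many rounds of optimization and separation. One instance in Table 5 of [12] needs no branching, and still takes 2438 LPs.

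Section 6 of [12] asserts that the number of rounds is polynomial, citing Grötschel, Lovász and Schrijver [6]. Their theorem concerns the ellipsoid method, however, and does not cover a method that always separates the current LP optimum. We show that the assertion is false.

The cause that we isolate is a reduction of Padberg and Wolsey [10], which Warme extended to hypergraphs. Deleting a terminal of fractional degree at most 1 from a violated subtour leaves it violated. It therefore suffices to search the remaining, *congested*, terminals. No infeasible point escapes such a search.

Nevertheless, the LP may then respond to each new constraint by routing a cycle through a terminal that was left out. In our examples it tries all subsets of a set of such terminals, in binary order. Knowing the costs, remembering earlier rounds and adding every subtour constraint on the congested terminals do not prevent this.

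Table 1 lists the bounds. They concern the root relaxation, solved in exact arithmetic.

| Instances | Rounds | Theorem |
|---|---|---|
| RSMT in the plane, any candidate family containing all full sets with respect to $V$, any valid incompatibility relation | $\ge 2^{(n-17)/7}$ | 5.3 |
| Hypergraphs with $O(n^2)$ edges | $\ge 2^{n-6}$ | 6.1 |
| Hypergraphs with edges of size $\le4$ and integer costs $\le 8$ | $\ge 2^{(n-4)/6}$ | 6.2 |
| Outerplanar graphs | $\ge 2^{(n-3)/2}$ | 6.3 |

Table 1: Worst-case lower bounds when subtours are confined to congested terminals. Except in the third row, the input numbers have $O(n)$ bits.

## 2 Definitions

We follow the notation of [12]. A *hypergraph* $H=(V,E)$ has edges $e\subseteq V$ with $|e|\ge2$, and costs $c_e$. Connectedness and cycles refer to the bipartite incidence graph of terminals and edges. A *spanning tree* is a set of edges that connects $V$ and has no cycle. All our hypergraphs have one. We write $E(U)$ for the set of edges contained in $U$. The convex hull of the spanning trees of the complete hypergraph is $\mathrm{STHGP}(n)$.

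A planar point set is a *full set* if its points are leaves in each of its RSMTs. A full set $e\subseteq V$ is a *full set with respect to $V$* if an RSMT of $e$ is part of some RSMT of $V$.

In *FST concatenation*, $c_e$ is the length of an RSMT of $e$, and $E$ is a candidate family $F^*$. Warme requires $F^*$ to contain all full sets with respect to $V$. Some pairs of candidates may be declared *incompatible*. This relation is *valid* if no such pair occurs together in an RSMT of $V$. For general hypergraphs the relation is empty.

For $x\in\mathbb R^E$, $t\in V$ and $S\subseteq V$, let
$$b_t(x)=\sum_{e\ni t}x_e,\qquad f_x(S)=\sum_{e\in E}\max(|e\cap S|-1,0)\,x_e .$$
The set of *congested* terminals is $C(x)=\{t: b_t(x)>1\}$. The *trace* of $x$ on $W\subseteq V$ gives each $T\subseteq W$ with $|T|\ge2$ the weight $\sum_{e:\,e\cap W=T}x_e$.

The polytope $P$ of [12] is defined by
$$\sum_{e\in E}(|e|-1)x_e=n-1,\tag{2.1}$$
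$$0\le x_e\le1\quad\text{for } e\in E,\tag{2.2}$$
$$x_e+x_{e'}\le1\quad\text{for incompatible } e,e',\tag{2.3}$$
$$x(S:V-S)\ge1\quad\text{for } 1\le|S|<n,\tag{2.4}$$
$$f_x(S)\le|S|-1\quad\text{for } 2\le|S|<n.\tag{2.5}$$
Here $(S:V-S)$ is the set of edges meeting both $S$ and $V-S$. We call (2.4) the *cutset* constraints and (2.5) the *subtour* constraints. Let $z^*=\min\{cx:x\in P\}$. Let $\hat P$ be the polytope defined by (2.1), (2.2) and the one-terminal cutsets $b_t\ge1$.

With $U=V-S$, comparing coefficients gives the two identities
$$\sum_e(|e|-1)x_e=f_x(S)+f_x(U)+x(S:U),\tag{2.6}$$
$$\sum_e(|e|-1)x_e=f_x(S)+\sum_{t\in U}b_t-x(E(U)).\tag{2.7}$$
By (2.6), the cutset constraints follow from (2.1) and (2.5).

## 3 The Optimize/Separate Method

A *run* is a sequence of relaxations $P_0,P_1,\dots$ together with points $x^j$ minimizing $cx$ over $P_j$. Each $P_j$ is defined by the constraints of $\hat P$ and any selection from (2.3)–(2.5). Write $z_j=cx^j$. The run *needs $T$ rounds* if $z_j<z^*$ for all its indices $j<T$.

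A run is *restricted* if every subtour constraint of $P_j$ satisfies
$$|S|=2\qquad\text{or}\qquad S\subseteq C(x^i)\ \text{ for some } i<j.$$
Nothing else is required. Constraints may be added whether or not they are violated. Those outside the description of $\hat P$ may be deleted and restored at will.

The root node of Warme's algorithm is a restricted run, as long as the constraints of $\hat P$ stay in its pool. Its initial subtours have two terminals. Its enumeration, flow and clean-up procedures all operate inside $C(x)$. Its remaining subtour heuristics find cycles in which all edges but at most one have weight 1. We take the reported set to be the terminals on the cycle, all of which are congested. The algorithm branches only when separation finds no violation, so it does not leave the root while $z_j<z^*$.

Little is known about the speed of such loops. Dadush, Hojny, Huiberts and Weltge [4] note the absence of general convergence bounds. Chandrasekaran, Végh and Vempala [2] obtain a polynomial bound for perfect matchings by controlling which cuts are kept. The closest lower bound that we know is the exponential example for Kelley's method in [9, Section 3.3.2]. It uses a nonlinear convex function and an unfavorable choice among LP optima. We know of no earlier superpolynomial bound for the present relaxation. Our use of geometrically growing costs to order the vertices of a cube is in the tradition of Klee and Minty [8].

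For comparison, we first record what happens without the restriction. The argument is standard. It combines Clarkson's counting argument [3] with uncrossing, which is applied to hypergraphic relaxations in [1], [11].

**Theorem 3.1** *Suppose $P_0$ includes (2.3), and each $P_{j+1}$ is obtained from $P_j$ by adding all subtour constraints violated by $x^j$. Then $z_j=z^*$ for $j\ge n-2$.*

**Proof:** Let $v_x(S)=f_x(S)-|S|+1$. For $x\in P_0$ this function is supermodular, and it vanishes on singletons and on $V$. By LP duality there are multipliers $\lambda_S\ge0$, for nonempty $S$, such that
$$cx+\sum_S\lambda_Sv_x(S)\ge z^*\quad\text{for all }x\in P_0 .$$
Among such multipliers with a fixed sum, maximize $\sum_S\lambda_S|S|^2$. If two sets $S,T$ in the support intersect and are not nested, moving weight to $S\cap T$ and $S\cup T$ contradicts this choice. So the support is laminar, and has at most $n-2$ members with $2\le|S|<n$. Whenever $z_j<z^*$, the point $x^j$ violates one of them, which is then added permanently. □

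## 4 Counter Instances

All our examples share one structure, which we analyze in this section.

### 4.1 Definitions

Let $k\ge1$ and $\varepsilon_i=2^{i-k-1}$ for $1\le i\le k$. Suppose that $V$ is partitioned into
$$N,\qquad D=\{d_1,\dots,d_k\},\qquad Q,\qquad\{g\},$$
with $|N|\ge3$. Put $R=N\cup D$. Suppose also that there are $h\in N$ and distinct $q_1,q_2\in Q$ for which
$$\{h,q_1\},\quad\{q_1,g\},\quad\{g,q_2\},\quad\{q_2,h\}$$
are edges. We call these four edges the *sides*.

Each terminal has a *potential* $\pi$. It is $0$ on $N\cup\{g\}$, equals $\varepsilon_i$ at $d_i$, and is at least 1 on $Q$. Thus the subsets of $D$ have the distinct total potentials $j2^{-k}$ for $0\le j<2^k$.

Let $\kappa(e)=1$ if $e$ contains $g$ and meets $R$, and $\kappa(e)=0$ otherwise. Define
$$\ell(e)=|e|-1+\pi(e)+\kappa(e),\qquad z^\circ=n-1+\pi(V).$$

The instance is a *$k$-counter* if $c_e\ge\ell(e)$ for all $e\in E$ and, for each $B\subseteq D$, there is a vector $x^B$ that satisfies (2.2), (2.3) and the following conditions.

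- **(a)** Each side has weight $1/2$. Every other edge of the support meets $R$ and avoids $q_1,q_2,g$. All edges of the support have $c_e=\ell(e)$.
- **(b)** $b_t=2$ for $t\in B$, and $b_t=1$ for $t\in(D-B)\cup Q$.
- **(c)** The trace on $R$ has weights 0 and 1. Its sets of weight 1 form a connected hypergraph on $R$ with exactly one cycle, whose terminals are $N\cup B$.

Informally, $x^B$ saves one unit of weight on the expensive sides, and restores (2.1) by closing a cheap cycle in $R$. Routing that cycle through $d_i$ costs an extra $\varepsilon_i$.

### 4.2 Theoretical Results

We need three lemmas. The first determines which constraints can cut off $x^B$.

**Lemma 4.1** *In a $k$-counter, $x^B$ satisfies (2.1)–(2.4) and all two-terminal subtour constraints, and $cx^B=z^\circ+\pi(B)$. If it violates the subtour constraint of a set $S$ disjoint from $Q$, then $N\cup B\subseteq S\subseteq R$.*

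**Proof:** Write $f=f_{x^B}$, and let $S\subseteq R$ be nonempty. Restrict the incidence graph in (c) to $S$ and the sets meeting $S$. Counting its nodes and edges gives
$$f(S)=|S|-p+\gamma .$$
Here $p\ge1$ is the number of components, and $\gamma$ is 1 if $N\cup B\subseteq S$ and 0 otherwise. No edge of the support contains $g$ and meets $R$, so $f(S\cup\{g\})=f(S)\le|S|$. This proves the last assertion.

Since $|N|\ge3$, it also gives the two-terminal constraints inside $R$. Every other pair contains a terminal with $b_t=1$, so its constraint holds as well.

We have $f(R)=|R|$. The only support edges inside $V-R$ are the two sides at $g$. Hence the right side of (2.7), with $S=R$, equals $|R|+(|Q|+1)-1=n-1$. This is (2.1). Now (a) and (b) give
$$cx^B=n-1+\sum_t\pi(t)b_t=z^\circ+\pi(B).$$

A cut that splits $R$ has weight at least 1 by (c). Any other cut has a shore $U$ disjoint from $R$. If $U$ contains some $t\in Q-\{q_1,q_2\}$, then all support edges at $t$ cross the cut, and their weight is 1. Otherwise $U\subseteq\{q_1,q_2,g\}$, and at least two sides cross. This proves (2.4). □

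For $x\in\hat P$ define the nonnegative quantities
$$y_i=b_{d_i}-1,\qquad \tau=\sum_{t\in Q}(b_t-1)+\sum_e\kappa(e)x_e .$$

**Lemma 4.2** *In a $k$-counter, every $x\in\hat P$ satisfies*
$$cx\ge z^\circ+\sum_i\varepsilon_iy_i+\tau.\tag{4.1}$$
*If $x$ also satisfies the subtour constraint of $N\cup A$, where $A\subseteq D$, then*
$$\sum_{i:\,d_i\notin A}y_i+\tau\ge1.\tag{4.2}$$

**Proof:** Multiply $c_e\ge\ell(e)$ by $x_e$ and sum over $e$. By (2.1),
$$cx\ge z^\circ+\sum_t\pi(t)(b_t-1)+\sum_e\kappa(e)x_e .$$
Since $\pi\ge1$ on $Q$, this gives (4.1).

Let $U=V-(N\cup A)$. By (2.1) and (2.7), the subtour constraint is equivalent to $\sum_{t\in U}(b_t-1)\ge x(E(U))$. Every edge that contains $g$ and has $\kappa(e)=0$ lies inside $U$. Therefore
$$\sum_{d_i\notin A}y_i+\sum_{t\in Q}(b_t-1)+b_g-1\ \ge\ b_g-\sum_e\kappa(e)x_e ,$$
which is (4.2). □

**Lemma 4.3** *Let $\mathcal A$ be a family of proper subsets of $D$. Among the subsets of $D$ contained in no member of $\mathcal A$, let $B$ have least potential. Minimize $\sum_i\varepsilon_iy_i+\tau$ over $y\ge0$ and $\tau\ge0$, subject to (4.2) for all $A\in\mathcal A$. The unique optimum has $\tau=0$ and $y$ equal to the incidence vector of $B$.*

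**Proof:** Write $y_{k+1}=\tau$ and $\varepsilon_{k+1}=1$. Then $\varepsilon_r>\sum_{i<r}\varepsilon_i$ for all $r$. An optimum exists, and none of its coordinates exceeds 1.

Suppose it has a fractional coordinate, and let $r$ be the largest such index. Add $y_r$ to every coordinate of smaller index, and then set $y_r$ to 0. This strictly lowers the objective. An inequality that does not involve $r$, or that involves a smaller index, remains satisfied. An inequality whose least index is $r$ must contain a later coordinate equal to 1, so it too remains satisfied. This is a contradiction.

Every optimum is therefore a 0–1 vector. With $\tau=1$ its value would be at least $1>\pi(D)$. With $\tau=0$, the incidence vector of a set is feasible exactly when that set lies in no member of $\mathcal A$. Distinct sets have distinct potentials, so the optimum is the one stated. □

**Theorem 4.4** *On a $k$-counter, every restricted run satisfies*
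$$z_j\le z^\circ+j2^{-k}\qquad\text{for }0\le j<2^k .$$
*Every $x\in\hat P$ that satisfies the single subtour constraint of $R$ has $cx\ge z^\circ+1$. Hence every restricted run needs $2^k$ rounds.*

**Proof:** The second assertion is Lemma 4.2 with $A=D$. For the first, we prove by induction on $j<2^k$ that
$$C(x^j)\cap Q=\emptyset,\qquad z_j-z^\circ=\pi(C(x^j)\cap D)\le j2^{-k}.$$

Let $\mathcal A$ consist of the sets $A\subseteq D$ for which $P_j$ includes the subtour constraint of $N\cup A$. Since $|N|\ge3$, each such $A$ lies in an earlier $C(x^i)$. By induction, $\pi(A)\le(j-1)2^{-k}$, and in particular $A\ne D$.

Let $B$ be as in Lemma 4.3. The subset of $D$ with potential $j2^{-k}$ lies in no member of $\mathcal A$, so $\pi(B)\le j2^{-k}$.

By induction, every subtour of $P_j$ with more than two terminals avoids $Q$. Lemma 4.1 and the choice of $B$ now give $x^B\in P_j$. Thus $z_j\le z^\circ+\pi(B)$.

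On the other hand, $x^j$ satisfies (4.1), and satisfies (4.2) for all $A\in\mathcal A$. By Lemma 4.3, we must have $z_j=z^\circ+\pi(B)$, with $\tau=0$ and $y$ the incidence vector of $B$. Hence $C(x^j)\cap Q=\emptyset$ and $C(x^j)\cap D=B$. □

Warme [12, Section 8.3] proposes searching for further facets of $\mathrm{STHGP}(n)$. These do not help if they too are confined to the congested terminals. Call an inequality *local to $C$* if it is valid for $\mathrm{STHGP}(n)$ and its left side is a linear function of the trace of $x$ on $C$.

**Corollary 4.5** *Theorem 4.4 remains true if $P_j$ may also include inequalities local to sets $C(x^i)$ with $i<j$, provided it includes all subtour constraints inside each set so used.*

**Proof:** We need only check that $x^B$ satisfies the additional inequalities. Let $C$ be a set so used. It avoids $Q$ by induction. It does not contain $N\cup B$, since otherwise $B\in\mathcal A$. By (a) and (c), the trace of $x^B$ on $C$ is therefore an acyclic hypergraph with unit weights.

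Add the terminals outside $C$ as isolated vertices, and join $q_1$ by a 2-edge to every other component. The result is a spanning tree of the complete hypergraph with the same trace on $C$. □

## 5 Restricted FST Concatenation Takes Exponentially Many Rounds

We now realize a counter in the plane. To cover every FST generator, we must prove $c_e\ge\ell(e)$ for *all* subsets of terminals. We must also build $x^B$ from sets that no generator is allowed to discard.

### 5.1 The Point Set

Let $X=3k+3$, and let $\Gamma$ be the set of $6k+14$ lattice points on the boundary of $[0,X]\times[0,4]$. For $1\le i\le k$, move the point $o_i=(3i,0)$ down to
$$d_i=(3i,-\varepsilon_i).$$
Let $N=\Gamma-\{o_1,\dots,o_k\}$. We name the following members of $N$:
$$p_i=(3i-1,0),\qquad p_i'=(3i+1,0),\qquad t_i=(3i,4),\qquad h=(X,4).$$
The remaining terminals are
$$w_i=(3i,2),\qquad q_1=(X+2,4),\qquad q_2=(X,6),\qquad g=(X+2,6).$$
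Let $Q=\{w_1,\dots,w_k,q_1,q_2\}$, with potential 1 throughout $Q$. Then $n=7k+17$.

```
                           q2    g

.  .  .  t1 .  .  t2 .  .  h     q1
.                          .
.        w1       w2       .
.                          .
.  .  .     .  .     .  .  .
         d1       d2
```

Figure 1: The terminals for $k=2$. The displacements of $d_1$ and $d_2$ are exaggerated.

The following $O(n)$ sets are called *basic*.

| Kind | Sets | $c_e$ |
|---|---|---|
| links | pairs in $N$ at distance 1 | $1$ |
| crosses | $K_i=\{p_i,d_i,w_i,p_i'\}$ | $4+\varepsilon_i$ |
| large halves of $K_i$ | $\{p_i,d_i,w_i\}$, $\{d_i,w_i,p_i'\}$ | $3+\varepsilon_i$ |
| small halves of $K_i$ | $\{p_i,d_i\}$, $\{d_i,p_i'\}$ | $1+\varepsilon_i$ |
| stems | $\{w_i,t_i\}$ | $2$ |
| sides | as in Section 4.1 | $2$ |

In each case $c_e$ is half the perimeter of the bounding box. This is always a lower bound, and it is attained by a single segment or by segments meeting at $o_i$. In each case we also have $c_e=\ell(e)$.

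### 5.2 Theoretical Results

**Lemma 5.1** *For every $e\subseteq V$ with $|e|\ge2$, an RSMT of $e$ has length at least $\ell(e)$.*

**Proof:** Write $\ell(e)=m+\pi(e\cap D)$, where
$$m=|e|-1+|e\cap Q|+\kappa(e).$$
Let $\bar e$ be obtained from $e$ by replacing each $d_i$ with $o_i$.

**Step 1.** Let $G$ be a connected subgraph of the unit lattice that contains $\bar e$. We claim that $G$ has $|e\cap Q|+\kappa(e)$ distinct vertices lying neither in $\bar e$ nor on the segment $I=[0,X]\times\{0\}$.

For each $q\in e\cap Q$, choose one neighbor of $q$ in $G$. Points of $Q$ are at distance at least 3 from one another, and at least 2 from $\Gamma\cup\{g\}$. So the chosen vertices are distinct and lie outside $\bar e\cup I$.

Suppose $\kappa(e)=1$. Then $G$ contains a simple path from $g$ to $\Gamma$. The sum of the two coordinates is $X+8$ at $g$ and at most $X+4$ on $\Gamma$. Hence some interior vertex $u$ of the path has coordinate sum $X+6$.

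If $u\in\bar e$, then $u$ is $q_1$ or $q_2$, and one of its two neighbors on the path has not been chosen. If $u\notin\bar e$, then $u$ itself has not been chosen. Indeed, neighbors of $q_1,q_2$ have coordinate sum $X+5$ or $X+7$, and neighbors of the $w_i$ have sum at most $X$. In either case we obtain one more vertex outside $\bar e\cup I$, proving the claim.

It follows that $G$ has at least $m+1$ vertices. If it has exactly $m+1$, then all its vertices on $I$ belong to $\bar e$.

**Step 2.** Hanan's theorem [7] states that some RSMT of $e$ is a subgraph of the grid formed by the horizontal and vertical lines through $e$. Let $T$ be such a tree. Refine the grid so that it includes all vertical lines with integer abscissa and the horizontal lines at heights $0,\dots,6$. Call the vertical grid edges below height 0 *short*. All other grid edges have length 1. Let $m'$ be the number of these unit edges in $T$.

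Raise every point of $T$ that has negative height to height 0. The image is a connected lattice graph $G$ that contains $\bar e$ and has at most $m'$ edges. By Step 1, $m'\ge m$. If $m'\ge m+1$ we are done, because $\pi(D)<1$.

Suppose $m'=m$. Deleting the unit edges splits $T$ into $m+1$ pieces, each of which maps to a single vertex of $G$. By Step 1, the pieces correspond bijectively to the vertices of $G$, and every vertex of $G$ on $I$ belongs to $\bar e$.

Let $d_i\in e$. If its piece reaches height 0, that piece has length at least $\varepsilon_i$. Otherwise a horizontal unit edge joins it to the piece that maps to $p_i$ or $p_i'$. That point belongs to $\bar e$, so it is a terminal of $e$ and lies in this second piece. The two pieces then contain all the vertical edges of a path from height $-\varepsilon_i$ to height 0.

In both cases, the short edges of $T$ in columns $3i-1$, $3i$ and $3i+1$ have total length at least $\varepsilon_i$. These triples of columns are disjoint. So $T$ has length at least $m+\pi(e\cap D)$. □

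**Lemma 5.2** *An RSMT of $V$ has length $Z=z^\circ+1$. Take all links, all crosses and any three sides, and make exactly one of the following changes:*

1. *delete a link;*
2. *replace one $K_i$ by one of its large halves;*
3. *replace one $K_i$ by one of its small halves and the stem $\{w_i,t_i\}$.*

*The union of RSMTs of the resulting sets is an RSMT of $V$. Every basic set is a full set with respect to $V$.*

**Proof:** The links and crosses form a single ring. Each change opens this ring and keeps every terminal attached, so the result is a spanning tree.

All its edges have $c_e=\ell(e)$ and $\kappa(e)=0$. One of $q_1,q_2$ has degree 2, and every other terminal of $D\cup Q$ has degree 1. Its cost is therefore $z^\circ+1=\ell(V)$. This is optimal by Lemma 5.1.

Every basic set occurs in one of these trees, so it remains to show that basic sets are full. This is clear for pairs. In a cross or a large half, each terminal $v$ is the only terminal on one side of the bounding box. If $v$ had degree at least 2 in an RSMT of the set, two edge-disjoint paths would cross a thin strip along that side. The tree would then be longer than half the perimeter of the box, a contradiction. □

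We can now prove the main result.

**Theorem 5.3** *Let $V$ be the above set of $n=7k+17$ terminals, and let $Z$ be its RSMT length. Let $F^*$ be any candidate family that contains the basic sets, for example any family containing all full sets with respect to $V$. Take any valid incompatibility relation. Then $z^*=Z$, and one subtour constraint added to $\hat P$ attains this bound. However, every restricted run has*
$$z_j\le Z-1+j2^{-k}\qquad\text{for }0\le j<2^k,$$
*and so needs $2^{(n-17)/7}$ rounds.*

**Proof:** We show that the instance is a $k$-counter. Lemma 5.1 gives $c_e\ge\ell(e)$.

For $B\subseteq D$, let $x^B$ give weight 1 to each link and to each $K_i$ with $d_i\notin B$. Let it give weight $1/2$ to each side, and to all four halves of each $K_i$ with $d_i\in B$. All other weights are 0. Conditions (a) and (b) are immediate.

For $d_i\in B$, the four halves have trace $\{p_i,d_i\}$ and $\{d_i,p_i'\}$ on $R$, each with weight 1. For $d_i\notin B$, the cross has trace $\{p_i,d_i,p_i'\}$. With the links, these sets form a connected hypergraph whose only cycle has terminals $N\cup B$. This is (c).

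To verify (2.3), suppose $x^B_e+x^B_{e'}>1$ for distinct $e,e'$. Both are in the support, and one of them, say $e$, has weight 1. So $e$ is a link or a cross $K_i$ with $d_i\notin B$.

If $e'$ is a half, it belongs to a cross other than $e$, and change 2 or 3 of Lemma 5.2 gives an RSMT containing both. Otherwise use change 1 on a link other than $e$ and $e'$, keeping $e'$ among the three sides if it is a side. Thus no valid relation declares $e$ and $e'$ incompatible.

The trees of Lemma 5.2 lie in $P$, so $z^*\le Z=z^\circ+1$. All assertions now follow from Theorem 4.4. □

## 6 Spanning Trees in Hypergraphs and Graphs

In Sections 6.1–6.3, each instance includes $q_1,q_2,g$ and the four sides, with $\pi(q_1)=\pi(q_2)=1$. Every edge has cost $c_e=\ell(e)$, and $x^B$ equals $1/2$ on the sides. We describe only the remaining terminals, edges and weights.

### 6.1 The Exact Order of the Worst Case

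**Theorem 6.1** *For every $n\ge7$ there is a hypergraph with $n$ terminals and $O(n^2)$ edges on which every restricted run needs $2^{n-6}$ rounds.*

**Proof:** Let $k=n-6$, $N=\{h,p,p'\}$ and $Q=\{q_1,q_2\}$. The edges are $\{h,p\}$, $\{h,p'\}$, and all intervals of at least two consecutive terms of the sequence
$$p,\ d_1,\ \dots,\ d_k,\ p'.$$
Let $x^B$ give weight 1 to $\{h,p\}$, to $\{h,p'\}$, and to each interval whose endpoints are consecutive members of $\{p\}\cup B\cup\{p'\}$. These edges form one cycle through $N\cup B$, and each member of $D-B$ lies in exactly one of them. So (a)–(c) hold, and Theorem 4.4 applies. □

There are fewer than $3\cdot2^{n-1}$ distinct cutset and subtour constraints. A run that deletes nothing, and adds a violated one in every round, has fewer rounds than this. The worst case for restricted runs of this kind is therefore $\Theta(2^n)$.

### 6.2 Small Costs

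The exponential behavior does not depend on large numbers in the input.

**Theorem 6.2** *For every $k\ge2$ there is a hypergraph with $n=6k+4$ terminals, $O(n)$ edges of size at most 4, and costs in $\{1,\dots,8\}$, on which every restricted run needs $2^k$ rounds. For all $j<2^k$, the bound $z_j$ is at least 1 below the cost of a minimum spanning tree.*

**Proof:** Let $N=\{p_0,\dots,p_k\}$ and $h=p_0$. For $1\le i\le k$, put four further terminals into $Q$, with potentials
$$\pi(w_i)=\pi(a_i)=\pi(a_i')=2-\varepsilon_i,\qquad\pi(r_i)=1+\varepsilon_i .$$
Given $B$, let $\beta_i=1$ if $d_i\in B$ and $\beta_i=0$ otherwise. Define $s_0=0$ and $s_i=(1-\beta_i+s_{i-1})/2$, so that $0\le s_i\le1$. The edges are as follows.

| Edge | $\ell(e)$ | $x^B_e$ |
|---|---|---|
| $\{p_k,p_0\}$ | 1 | $1$ |
| $\{p_{i-1},d_i,w_i,p_i\}$ | 5 | $1-\beta_i$ |
| $\{p_{i-1},d_i,w_i\}$ | 4 | $\beta_i$ |
| $\{d_i,p_i,a_i\}$, $\{d_i,p_i,a_i'\}$ | 4 | $\beta_i/2$ |
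| $\{h,a_i,r_i\}$, $\{h,a_i',r_i\}$ | 5 | $(1-s_{i-1})/2$ |
| $\{h,a_i,a_i',r_{i+1}\}$, for $i<k$ | 8 | $s_i$ |
| $\{h,a_k,a_k'\}$ | 5 | $s_k$ |

The last two costs use $\varepsilon_{i+1}=2\varepsilon_i$ and $2\varepsilon_k=1$.

The degrees of $a_i$ and $a_i'$ equal $\beta_i/2+(1-s_{i-1})/2+s_i=1$. The degrees of $r_i$ and $w_i$ are 1, and that of $d_i$ is $1+\beta_i$.

The trace on $R$ contains $\{p_k,p_0\}$. For each $i$ it contains $\{p_{i-1},d_i,p_i\}$ if $\beta_i=0$, and the two pairs $\{p_{i-1},d_i\}$ and $\{d_i,p_i\}$ if $\beta_i=1$. All these sets have weight 1, and there are no others. So the instance is a $k$-counter.

The edges $\{p_{i-1},d_i,w_i\}$, $\{d_i,p_i,a_i\}$ and $\{h,a_i',r_i\}$, together with three sides, form a spanning tree. Finally, $z^\circ+\pi(D)=13k+5$. Theorem 4.4 gives $z_j\le13k+5<z^*$ for $j<2^k$. Since the costs are integers, every spanning tree costs at least $13k+6$. □

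### 6.3 Ordinary Graphs

**Theorem 6.3** *For every $k\ge3$ there is an outerplanar graph with $n=2k+3$ vertices on which every restricted run needs $2^k$ rounds.*

**Proof:** Let $N=\{p_1,\dots,p_k\}$, with $p_0=p_k=h$, and let $Q=\{q_1,q_2\}$. Include the three edges of each triangle $p_{i-1}d_ip_i$. With the sides attached at $h$, this graph is outerplanar.

Let $x^B$ give weight 1 to every $\{p_{i-1},d_i\}$. Let it also give weight 1 to $\{d_i,p_i\}$ if $d_i\in B$, and to $\{p_{i-1},p_i\}$ otherwise. Conditions (a)–(c) hold, and Theorem 4.4 applies. □

### 6.4 Enlarging the Subtours

A natural remedy is to enlarge subtours as well as shrink them. In later work Warme [13] reports large practical gains from methods of this kind. We do not analyze that implementation, but we show that the simplest form of enlargement still has an exponential worst case.

Suppose $t\notin S$, and the edges that contain $t$ and meet $S$ have total weight at least 1. Then adding $t$ to $S$ does not decrease its violation. The *closure* of $S$ with respect to $x$ is obtained by adding such terminals until none remains.

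**Theorem 6.4** *For every $k\ge3$ there is a graph with $n=3k+3$ vertices on which a run needs $2^k$ rounds whenever the following hold for all $j$:*

1. *$P_j$ includes all cutset constraints;*
2. *each subtour of $P_j$ with more than two terminals is, for some $i<j$, either a subset of $C(x^i)$ or the closure of such a subset with respect to $x^i$.*

**Proof:** Start with the graph of Theorem 6.3. Add vertices $u_1,\dots,u_k$ to $Q$, each adjacent to $h$ and $g$. Set $\pi=2$ on all of $Q$. Give $\{u_r,g\}$ cost $\ell(\{u_r,g\})+\varepsilon_r$, and give every other edge $e$ cost $\ell(e)$.

Write $y_r'=x_{\{u_r,g\}}$. On $\hat P$ we have
$$cx=z^\circ+\Big(\sum_r\varepsilon_ry_r+\tau\Big)+\Big(\sum_r\varepsilon_ry_r'+\tau\Big).\tag{6.1}$$
As before, the subtour constraint of $N\cup A$ implies (4.2). Taking $A=D$ shows that $z^*\ge z^\circ+2$.

For $A\subseteq D$, let $S_A=R\cup\{u_r:d_r\notin A\}$. The edges inside its complement have weight $b_g-\sum_{d_r\notin A}y_r'$. As in Lemma 4.2, the subtour constraint of $S_A$ therefore implies
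$$\sum_{d_r\notin A}y_r'+\tau\ge1.\tag{6.2}$$

For $B,B'\subseteq D$, extend $x^B$ to a vector $x^{B,B'}$. Give weight 1 to $\{u_r,g\}$ if $d_r\in B'$, and to $\{h,u_r\}$ otherwise. We have only attached leaves, so (2.1), the cutset constraints and the two-terminal subtour constraints still hold. The cost is $z^\circ+\pi(B)+\pi(B')$. This vector violates the constraint of $S_A$ only if $B'\subseteq A$.

We prove by induction on $j<2^k$ that $x^j$ has $\tau=0$, and that its $y$ and $y'$ are incidence vectors of sets $B_j,B_j'\subseteq D$ of potential at most $j2^{-k}$.

First consider an earlier point $x^i$. Apply the cutset constraints whose shore consists of $g$, the $u_r$ with $d_r\in B_i'$, and a subset of $\{q_1,q_2\}$. They give
$$\sum_{q\in\{q_1,q_2\}}\min\big(x^i_{\{h,q\}},\,x^i_{\{q,g\}}\big)\ge1 .$$
Since $b_{q_1}=b_{q_2}=1$, every side has weight $1/2$ in $x^i$.

Let $S$ be the closure with respect to $x^i$ of a subset of $C(x^i)$. As $C(x^i)$ avoids $Q$, the vertices $q_1,q_2$ belong to $S$ only if both $h$ and $g$ do. There are three cases.

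**Case 1.** Both $h$ and $g$ are in $S$. Then $Q\subseteq S$. Every $x^{B,B'}$ has $f(S)\le|S\cap R|+k+2=|S|-1$.

**Case 2.** Case 1 fails and $N\not\subseteq S$. The support of every $x^{B,B'}$ induces a forest on $S$, so the constraint of $S$ is satisfied.

**Case 3.** Case 1 fails and $N\subseteq S$. Then $g\notin S$. The closure contains all of $D$, and exactly those $u_r$ that $x^i$ attaches to $h$. Hence $S=S_{B_i'}$.

Let $\mathcal A$ consist of the sets $A$ for which $N\cup A$ is a subtour of $P_j$ contained in an earlier $C(x^i)$. Let $\mathcal A'$ consist of the sets $B_i'$ that arise from subtours of $P_j$ in Case 3. All members of both families have potential at most $(j-1)2^{-k}$.

Applied to these two families, Lemma 4.3 gives sets $B$ and $B'$ of potential at most $j2^{-k}$. By Lemma 4.1 and the three cases, $x^{B,B'}\in P_j$. By (4.2), (6.2) and Lemma 4.3, the two brackets in (6.1) are at least $\pi(B)$ and $\pi(B')$ throughout $P_j$. So $x^j$ attains both bounds, and the uniqueness in Lemma 4.3 completes the induction.

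Consequently $z_j\le z^\circ+2j2^{-k}<z^*$ for $j<2^k$. □

## 7 Conclusions

Restricting separation to congested terminals is safe for detecting violations, but it can be as costly as possible for convergence. Adding all violated subtour constraints reaches the LP bound within $n-2$ rounds. Adding all those on congested terminals can take $2^{n-6}$ rounds, within a constant factor of the total number of constraints. Exponential behavior occurs for actual rectilinear point sets. It cannot be removed by FST generation or pruning that retains all full sets with respect to $V$, or by valid incompatibility tests.

Our bounds do not cover branching before the root relaxation is solved, or generators that break ties by discarding some of the basic sets. We leave open whether the planar bound holds with integer coordinates of polynomial magnitude. We also leave open whether Theorem 6.4 has a counterpart for planar point sets.

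## References

[1] D. Chakrabarty, J. Könemann and D. Pritchard, Hypergraphic LP relaxations for Steiner trees, *SIAM J. Discrete Math.*, 27:507–533, 2013.

[2] K. Chandrasekaran, L. A. Végh and S. Vempala, The cutting plane method is polynomial for perfect matchings, *Math. Oper. Res.*, 41:23–48, 2016.

[3] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, 42:488–499, 1995.

[4] D. Dadush, C. Hojny, S. Huiberts and S. Weltge, A simple method for convex optimization in the oracle model, arXiv:2011.08557.

[5] M. R. Garey and D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM J. Appl. Math.*, 32:826–834, 1977.

[6] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, 1:169–197, 1981.

[7] M. Hanan, On Steiner's problem with rectilinear distance, *SIAM J. Appl. Math.*, 14:255–265, 1966.

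[8] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, 159–175, Academic Press, New York, 1972.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[10] M. W. Padberg and L. A. Wolsey, Trees and cuts, *Annals of Discrete Mathematics*, 17:511–517, 1983.

[11] P. Paschmanns and V. Traub, The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing, arXiv:2602.19879, 2026.

[12] D. M. Warme, A new exact algorithm for rectilinear Steiner trees, manuscript, August 1997.

[13] D. M. Warme, Quantitative indicators for strength of inequalities with respect to a polyhedron, Part II: applications and computational evidence, preprint, 2024.
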